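# REWEIGHTING THE ANALYTIC CENTER BY HIT PROBABILITIES IS UNSTABLE FOR EVERY POLYTOPE OF HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\mathcal R\subset\mathbb R^n$ be a bounded region defined by linear matrix inequalities (LMI). To improve the standing point of the Stand-and-Hit method, Pressman and Jibrin shoot random rays from it, take the hit frequencies of the constraints as weights, move to the weighted analytic center, and repeat. We ask whether this feedback settles. For linear constraints and exact hit probabilities (the large-sample limit) it has exactly one fixed point $x^*$, which maximizes the mean logarithm of the length of a ray. We prove that there is an $n_0$ such that, for **every** polytope of dimension $n\ge n_0$, the derivative at $x^*$ has an eigenvalue below $-1$ and the iteration fails to converge from almost every starting point. The bound $-1$ cannot be improved in any dimension.

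Our $n_0$ is very large. The regular simplex is stable in dimensions 2 and 3 and unstable in dimension 4. We also give a modified rule, which accumulates the hits and converges almost surely to $x^*$ for every bounded LMI region.

*Key words and phrases:* Weighted analytic center, LMI, Stand-and-Hit method, solid angle, radial center, Hardy inequality.

*Mathematics Subject Classification.* 90C25, 52A40, 26D10, 37C25.

## 1. INTRODUCTION

A random ray from an interior point of a feasible region almost surely ends on a necessary constraint. This is the basis of the hit-and-run methods of Berbee et al. [3] for identifying such constraints. Caron, Hlynka and McDonald [4] studied how the running time depends on the hit probabilities.

The Stand-and-Hit method [6, 7] shoots all its rays from one *standing point*, so the choice of that point matters. Pressman and Jibrin [13, Section 4], following [6], choose it by feedback: the hit counts become weights, so that frequently hit constraints push the point away. In their Example 4.2, one round reduces the standard deviation of the counts. It also takes one count from 13871 to 275 and another from 493 to 6363. We ask what happens when the rounds are repeated, and we know of no earlier analysis of this question.

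Consider the constraints
$$A^{(j)}(x)=A_0^{(j)}+\sum_{i=1}^n x_iA_i^{(j)}\succ0,\qquad j=1,\dots,q, \tag{1.1}$$
with feasible region $\mathcal R$. The *weighted analytic center* $x_{ac}(\omega)$ minimizes $\phi_\omega(x)=-\sum_j\omega_j\log\det A^{(j)}(x)$ over $\mathcal R$. A constraint of weight zero is omitted.

**Assumption 1.1.**

- $n\ge2$, and $\mathcal R$ is nonempty and bounded.
- In Sections 2 and 3 the constraints are linear inequalities $d_j(x)>0$. Redundant constraints are allowed, but constraints defining the same facet are merged.

For $x\in\mathcal R$ and a unit vector $u$, let $\rho(x,u)$ be the distance from $x$ to $\partial\mathcal R$ in the direction $u$. Let $p_j(x)$ be the probability that a uniformly random ray from $x$ hits constraint $j$.

**Definition 1.1.** The *feedback map* is $T(x)=x_{ac}(p(x))$.

This is the limit of the rule of [13] as the number of rays per round tends to infinity. We also use the function
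$$U(x)=\int_{S^{n-1}}\log\rho(x,u)\,du, \tag{1.2}$$
where $du$ is the uniform probability measure. It is strictly concave and tends to $-\infty$ at $\partial\mathcal R$, so it has a unique maximizer $x^*$. This point is known in convex geometry. It is O'Hara's $r^{-n}$-center [11], the order zero analogue of the radial centers of Moszyńska [10].

In Section 2 we show that, for polytopes, $x^*$ is the only fixed point of $T$. Our main result, Theorem 3.4, is that this fixed point is unstable for every polytope of sufficiently high dimension. No assumption is made on the shape, the symmetry or the number of facets. There is no uniform margin: every dimension has simplices whose eigenvalues all lie above $-1-\delta$, for any given $\delta>0$ (Theorem 3.6). Section 4 gives a modified rule that converges to $x^*$ for all bounded LMI regions.

The link between solid angles and logarithmic potentials also underlies Oliker's treatment of Aleksandrov's curvature problem [12]. The formula that we use for the derivative of the probabilities is of a kind familiar in semi-discrete optimal transport [8]. The main new step is a dimension-free lower bound for the resulting quadratic form.

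We use the following notation. $X$ and $Z$ are independent standard Gaussian vectors in $\mathbb R^n$, with density $\gamma_n$, and $\gamma=\gamma_1$. For a subspace $F$, $x_F$ is the orthogonal projection of $x$ onto $F$. For a unit vector $e$ we write $x_e=\langle x,e\rangle$ and $x'=x-x_ee$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. THE FIXED POINT OF THE FEEDBACK MAP

Only the constraints that define facets have $p_j>0$, so we discard the others. For the facet $\mathcal F_j$, the probability $p_j(x)$ is a constant multiple of $d_j(x)\int_{\mathcal F_j}|y-x|^{-n}dy$. Hence $p$ is real analytic on $\mathcal R$, and so is $T$, by the implicit function theorem.

**Proposition 2.1.** *$T(x)=x$ if and only if $x=x^*$.*

*Proof.* If the ray hits facet $j$, then $\log\rho(x,u)$ is $\log d_j(x)$ plus a function of $u$. For almost every $u$, this facet is unchanged by a small displacement of $x$. Also, $\log\rho$ is locally Lipschitz in $x$, uniformly in $u$. Therefore $\nabla U(x)=\sum_jp_j(x)\nabla\log d_j(x)$. The right side vanishes exactly when $x$ minimizes $\phi_{p(x)}$. ☐

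Move $x^*$ to the origin and write $d_j(x)=1-\langle g_j,x\rangle$. Put
$$P=\operatorname{conv}\{g_j\},\qquad h(x)=\max_j\langle g_j,x\rangle,\qquad g=\nabla h .$$
Let $\Gamma_j$ be the cone over $\mathcal F_j$, on which $g=g_j$, and let $\Sigma_{jk}=\Gamma_j\cap\Gamma_k$. Inside expectations, $g$ and $h$ are evaluated at $X$ unless another argument is shown. Proposition 2.1 says that
$$\mathbb E\,g=0. \tag{2.1}$$

A *facet function* is a function $f$ with a constant value $f_j$ on each $\Gamma_j$. An example is $f_v=\langle g,v\rangle$, for $v\in\mathbb R^n$. For a continuous weight $\psi\ge0$, define
$$\mathcal E_\psi(f)=\sum_{j<k}\frac{(f_j-f_k)^2}{|g_j-g_k|}\int_{\Sigma_{jk}}\psi\,\gamma_n\,dS, \tag{2.2}$$
where $dS$ is $(n-1)$-dimensional measure. This is additive and monotone in $\psi$. We write $\mathcal E_h(f)=\sum_{j<k}c_{jk}(f_j-f_k)^2$, and define symmetric matrices $H$ and $L$ by
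$$v^THv=\mathbb Ef_v^2,\qquad v^TLv=\mathcal E_h(f_v).$$
With second derivatives understood as measures, $L=\mathbb E[h\nabla^2h]$ and $H+L=\mathbb E\nabla^2(h^2/2)$. Gaussian integration by parts and homogeneity give
$$\operatorname{tr}(H+L)=\mathbb Eh^2. \tag{2.3}$$

**Proposition 2.2.** *$DT(x^*)=-H^{-1}L$. Its eigenvalues are real and negative, and its spectral radius is*
$$\lambda(\mathcal R)=\max_{v\ne0}\frac{\mathcal E_h(f_v)}{\mathbb Ef_v^2}.$$

*Proof.* The ray from $x$ with direction $X$ hits the facet that maximizes $\langle g_j,X\rangle/d_j(x)$. Let $x$ leave the origin with velocity $v$. Then the wall $\Sigma_{jk}$ moves into $\Gamma_k$ with normal velocity $h\langle g_j-g_k,v\rangle/|g_j-g_k|$. Hence $\dot p_j=\sum_kc_{jk}\langle g_j-g_k,v\rangle$, and $\sum_j\dot p_jg_j=Lv$. Differentiating $\sum_jp_j(x)g_j/d_j(T(x))=0$ gives $Lv+H\,DT(x^*)v=0$.

The $g_j$ span $\mathbb R^n$, so $H\succ0$. Adjacent facets have $c_{jk}>0$, so $v^TLv=0$ forces $f_v$ to be constant. Then $v=0$ by (2.1). Thus $L\succ0$. ☐

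**Example 2.1.** For a regular simplex, $H$ and $L$ are multiples of the identity. After scaling, the $\langle g_j,X\rangle$ are the deviations of $n+1$ independent standard normals from their mean. Thus $|g_j|^2=n/(n+1)$, $|g_j-g_k|^2=2$ and $c_{jk}=\int t\gamma^2\Phi^{n-1}dt$, where $\Phi$ is the normal distribution function. Integrating by parts,
$$\lambda=\frac{\operatorname{tr}L}{\operatorname{tr}H}=\frac{(n+1)^2(n-1)}2\int\gamma^3\Phi^{n-2}\,dt .$$

| $n$ | $\lambda$ |
|---|---|
| 2 | $\frac{3\sqrt3}{4\pi}\approx0.413$ |
| 3 | $\frac4{\sqrt3\,\pi}\approx0.735$ |
| 4 | $\frac{25\sqrt3}{4\pi}\left(\frac14+\frac{\arcsin(1/4)}{2\pi}\right)\approx1.000026$ |

So $x^*$ is attracting in the first two cases and unstable in the third.

## 3. INSTABILITY IN HIGH DIMENSION

The proof has three ingredients. If $n$ is large and $\lambda\le1$, some $f_v$ is concentrated near a hyperplane (Lemma 3.1). A Hardy inequality across that hyperplane accounts for almost all of $\mathcal E_h(f_v)$ (Lemma 3.2). The remainder is too small to be compatible with an inequality in a second direction (Lemma 3.3).

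Fix a unit vector $e$. On almost every line $t\mapsto x'+te$, the slope $s(t)=\langle g,e\rangle$ is a nondecreasing step function, and a facet function $f$ can jump only where $s$ does. Write $\Delta f$ and $\Delta s$ for the jumps at a point $\tau$. The area formula gives
$$\mathcal E_\psi(f)\ge\mathbb E\sum_\tau\psi\,\gamma(\tau)\frac{(\Delta f)^2}{\Delta s}, \tag{3.1}$$
where the expectation is over $x'=X'$. The only walls lost are those parallel to $e$. By the coarea formula, the same holds for parallel slices of any dimension, with (2.2) formed from the restriction of $h$ to each slice. On a single line, Cauchy–Schwarz gives
$$(f(t_2)-f(t_1))^2\le(s(t_2)-s(t_1))\sum_{t_1<\tau<t_2}\frac{(\Delta f)^2}{\Delta s}. \tag{3.2}$$

Put $\theta_e=\mathbb Eh(X')$ and $w(v)=\frac12(h(v)+h(-v))$. Since $h(x')\ge\max(\langle g_j',x'\rangle,0)$, we have
$$|g_j'|\le\sqrt{2\pi}\,\theta_e. \tag{3.3}$$
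We also use Sudakov's inequality [9, Theorem 3.18]: if $\mathbb E\sup_{a\in B}\langle a,X\rangle\le1$, then every $\delta$-separated subset of $B$ has at most $\exp(C/\delta^2)$ points.

### 3.1. A compactness lemma.

**Lemma 3.1.** *For each $\eta>0$ there is a number $K(\eta)$, independent of $n$, $P$ and $e$, such that*
$$\mathbb E[f^2|X_e|]\le\eta\,\theta_e\,\mathcal E_{|x_e|}(f)$$
*on a subspace of facet functions of codimension at most $K(\eta)$.*

*Proof.* The inequality is invariant under scaling $P$, so let $\theta_e=1$.

We begin with a semigroup interpolation of the standard type [2]. Let $\varphi$ be convex and piecewise linear on a Euclidean space, with $|\nabla\varphi|\le D$, and let $f$ be constant on its pieces. Let $\Theta$ be the measure on the walls with density $(\text{jump of }f)^2/|\text{jump of }\nabla\varphi|$, and let $\mathcal D$ be the integral of the Gaussian density against $\Theta$. For the Ornstein–Uhlenbeck semigroup $Q_u$ and a unit vector $v$, Cauchy–Schwarz and one integration by parts give
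$$|\partial_vQ_uf|^2\le e^{-2u}\,Q_u\Theta\cdot Q_u(\partial_v^2\varphi)\le\frac{De^{-2u}}{\sqrt{1-e^{-2u}}}\,Q_u\Theta .$$
Take the supremum over $v$ and use $\frac d{du}\|Q_uf\|^2=-2\|\nabla Q_uf\|^2$, with Gaussian $L^2$ norms. We obtain
$$\|f\|^2-\|Q_uf\|^2\le2D\sqrt{1-e^{-2u}}\;\mathcal D,\qquad0<u\le\infty. \tag{3.4}$$

Fix $0<\delta<1$. By Sudakov's inequality, all the $g_j'$ lie within $\delta$ of a subspace $F\subset e^\perp$ whose dimension is bounded in terms of $\delta$. On the slice $x_e=t$, apply (3.4) in two ways:

- on the whole slice, with $u=\delta^2$ and $D=\sqrt{2\pi}$;
- on the translates of $e^\perp\cap F^\perp$, with $u=\infty$ and $D=\delta$.

The first bounds the Hermite components of degree at least $\delta^{-2}$. The second bounds the components that do not depend on $x_F$ alone. Hence
$$\mathbb E[f^2\mid X_e=t]\le|\hat f(t)|^2+C\delta\,\mathcal D_t,\qquad\hat f(t)=\mathbb E[f\,\Psi(X_F)\mid X_e=t].$$
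Here $\mathcal D_t$ is $\mathcal D$ for the slice, and $\Psi$ lists the orthonormal Hermite polynomials on $F$ of degree below $\delta^{-2}$. Since $\int|t|\gamma(t)\mathcal D_t\,dt\le\mathcal E_{|x_e|}(f)$, it remains to bound $\int|t|\gamma|\hat f|^2dt$. We treat $t>0$; the other half is symmetric.

Using the lines parallel to $e$, define measures on $(0,\infty)$ by
$$\alpha(B)=\mathbb E\sum_{\tau\in B}\frac{(\Delta f)^2}{\Delta s},\qquad\mu(B)=\mathbb E\,|\Psi(X_F)|^2\sum_{\tau\in B}\tau\,\Delta s .$$
By Cauchy–Schwarz,
$$|\hat f(t_2)-\hat f(t_1)|^2\le\alpha(t_1,t_2)\,\mu(t_1,t_2)/t_1\qquad(0<t_1<t_2).$$
The measure $\mu$ does not depend on $f$. It has no atoms, because the walls pass through the origin. On each line, $\sum_{\tau>0}\tau\Delta s$ equals $h(x')$ minus the intercept of the last linear piece, so it is at most $2w(x')$. The Gaussian Poincaré inequality and (3.3) give $\mathbb Ew(X')^2\le C$. Thus $\mu(0,\infty)\le M$, with $M$ depending only on $\delta$.

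Put $R=\sqrt{M/\delta}$. Divide $(0,R]$ into at most $1+M/(\delta\gamma(R))$ intervals of $\mu$-measure at most $\delta\gamma(R)$. Require $\hat f=0$ at their right endpoints. The number of these linear conditions is bounded in terms of $\delta$, and they imply
$$\int_0^Rt\gamma|\hat f|^2dt\le\delta\gamma(R)\int_0^R\alpha(t,R)\,dt\le\delta\int\tau\gamma(\tau)\,d\alpha,$$
$$\int_R^\infty t\gamma|\hat f|^2dt\le\frac MR\int_R^\infty\gamma(\tau)\,d\alpha\le\delta\int\tau\gamma(\tau)\,d\alpha .$$
By (3.1), $\int\tau\gamma\,d\alpha\le\mathcal E_{|x_e|}(f)$. Take $\delta$ to be a small multiple of $\eta$. ☐

### 3.2. Two inequalities along lines.

For $a\in P$ let $h_a(x)=h(x)-\langle a,x\rangle$, a nonnegative convex function. In this subsection we fix a unit vector $e$, two points $a_\pm\in P$, and a facet function $f\ge0$ with $\mathbb Ef^2=1$. Put
$$h_\pm=h_{a_\pm},\qquad h_\vee=\max(h_+,h_-),\qquad h_\wedge=\min(h_+,h_-),$$
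$$\varepsilon=\frac{h_+(e)+h_-(-e)}{w(e)},\qquad\sigma=\frac{\langle g,e\rangle-\frac12(h(e)-h(-e))}{w(e)},\qquad S=\mathbb E[f^2;\,|\sigma|>\tfrac12].$$
Thus $\varepsilon$ measures how far $a_\pm$ are from being extreme in the directions $\pm e$, and $\sigma\in[-1,1]$ is the normalized slope. Along lines parallel to $e$,
$$\partial_th_-\ge w(e)(1+\sigma-\varepsilon),\qquad-\partial_th_+\ge w(e)(1-\sigma-\varepsilon). \tag{3.5}$$

**Lemma 3.2.** $\ \frac12\mathcal E_{h_\vee}(f)\ge1+\frac18S-C\min(\varepsilon,1)-C\,\mathbb E[f^2|X_e|].$

*Proof.* Scale $P$ so that $w(e)=1$. We may assume $\varepsilon\le1/10$, since otherwise the right side is negative for large $C$. On a line parallel to $e$ where $f\not\equiv0$, put
$$m=\int f^2\gamma,\qquad rm=\int f^2|t|\gamma,\qquad D=\frac12\sum_\tau h_\vee\gamma(\tau)\frac{(\Delta f)^2}{\Delta\sigma}.$$
Let $I$ be the interval on which $|\sigma|\le\frac12$, and let $\ell$ be its length. By (3.1) it suffices to prove
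$$D\ge(1-\varepsilon-Cr)m+\frac18\int_{I^c}f^2\gamma. \tag{3.6}$$
We may assume that $r$ is smaller than a given absolute constant. Choose $t_0\in[\frac14,\frac12]$ so that $\beta=\max f(\pm t_0)$ satisfies $\beta^2\le Crm$.

Let $k(t)=\gamma(0)(1-4|t|)_+$, so that $(1-4|t|)\gamma\le k\le\gamma$. The mean of $k$ over any interval with right endpoint $\tau\le\frac12$ is at most $\gamma(\tau)$. Indeed, $k\le\gamma(\tau)$ to the left of $-|\tau|$. If $\tau>0$, at least a quarter of the rest of the interval lies in $[\tau/2,\tau]$, so the mean over that rest is at most $\gamma(0)(1-\tau/2)\le\gamma(\tau)$. The function $\nu=(1+\sigma-\varepsilon)_+$ is nondecreasing. Hence, by (3.5) and $h_-\ge0$,
$$\int_{-\infty}^\tau k\nu\le\gamma(\tau)\int_{-\infty}^\tau\nu\le\gamma(\tau)h_-(\tau)\qquad(\tau\le\tfrac12). \tag{3.7}$$

For $|t|<\frac14$, Cauchy–Schwarz applied only to the downward jumps gives
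$$(f(t)-\beta)_+^2\le(1-\sigma(t))\sum_{t<\tau<t_0,\ \Delta f<0}\frac{(\Delta f)^2}{\Delta\sigma}.$$
Multiply by $k\nu/(1-\sigma)$, integrate, and use (3.7). The mirror argument uses $-t_0$, $h_+$ and only the upward jumps, so no jump is counted twice. For $|t|<\frac14$, the equality $|\sigma(t)|=1$ forces $f(t)\le\beta$, and such points contribute nothing. Elsewhere,
$$\frac12\left[\frac{1+\sigma-\varepsilon}{1-\sigma}+\frac{1-\sigma-\varepsilon}{1+\sigma}\right]=\frac{1+\sigma^2-\varepsilon}{1-\sigma^2}\ge1+\sigma^2-\varepsilon .$$
Averaging the two inequalities, we obtain
$$D\ge\int k\,(1+\sigma^2-\varepsilon)(f-\beta)_+^2 .$$
Use $(f-\beta)_+^2\ge f^2-2\beta f$ on $I$, and $(f-\beta)_+^2\ge0.9f^2-9\beta^2$ off $I$. Since $\int_If\gamma\le\sqrt{\ell m}$,
$$D\ge\left(1-\varepsilon-Cr-C\sqrt{r\ell}\right)m+\frac18\int_{I^c}f^2\gamma. \tag{3.8}$$

For large $\ell$ we use a second bound. By (3.5), $h_\vee\ge\ell/5$ on the whole line. At least half of $m$ lies in $|t|\le2r$, so $f(t)^2\ge m/(4r)$ at some such $t$. As $r$ is small, $f(t)\ge2\beta$. Then (3.2), between $t$ and $t_0$, gives $D\ge c\ell m/r$.

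If $c\ell\ge2r$, this proves (3.6). Otherwise (3.8) does. ☐

**Lemma 3.3.** *Suppose that $P$ lies in the unit ball and $\varepsilon\le1/10$. Let $b\perp e$ with $0<|b|\le1$. Put $y(x)=\langle b,x\rangle$ and $Y=\mathcal E_{|y|}(f)$. Then*
$$1-S\le C\left(\frac{(1+Y)\,\mathbb E[f^2|X_e|]}{|b|}\right)^{1/3}+C\left(\frac{w(b)}{|b|^2}\,Y\,\mathcal E_{h_\wedge}(f)\right)^{1/2}.$$

*Proof.* First consider a line with unit direction $v$, parametrized by $t=x_v$. Suppose that $G=G_+\cup G_-\subset[-1,1]$ satisfies
$$|G_+\cap(-\infty,\tau)|+|G_-\cap(\tau,\infty)|\le\chi(\tau)\quad\text{for all }\tau .$$
Then
$$\int_Gf^2\gamma\le C|G|\int f^2\gamma+Cw(v)\sum_\tau\chi(\tau)\gamma(\tau)\frac{(\Delta f)^2}{\Delta s}. \tag{3.9}$$
To see this, choose $t_0\in[1,2]$ with $f(\pm t_0)^2\le C\int f^2\gamma$. For $t\in G_\pm$, compare $f(t)$ with $f(\pm t_0)$ by (3.2), and integrate over $t$.

Let $r$ be the cube root in the statement. We may assume $r\le\frac12$. Put $r_1=r^2|b|/(1+Y)$ and $B=\{|x_e|\le r_1\}$. By Markov's inequality, $\mathbb E[f^2;B^c]\le r$. Given $\delta>0$, we cover $B\cap\{|\sigma|\le\frac12\}$ by three sets, and bound the mass of $f^2$ on each by (3.9) and (3.1).

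(i) $G=B\cap\{|y|>r|b|\}$. Use lines parallel to $e$, on which $y$ is constant. Take $G_+=G$ and $\chi=2r_1|y|/(r|b|)$. The mass is at most $Cr$.

(ii) $G=B\cap\{|\sigma|\le\frac12,\ h_\wedge\le\delta|y|\}$. Use the same lines and $G_+=G$. On $I$ the nonnegative functions $h_\pm$ are monotone, with slopes of size at least $0.4\,w(e)$. So we may take $\chi=5\delta|y|/w(e)$. The mass is at most $Cr+C\delta Y$.

(iii) $G=B\cap\{|y|\le r|b|,\ h_\wedge>\delta|y|\}$. Let $v$ be the unit vector along $b-\zeta e$, where $\zeta$ is chosen so that $v\perp a_+-a_-$. Since $\langle a_+-a_-,e\rangle=(2-\varepsilon)w(e)$, we have $|\zeta|w(e)\le2w(b)$. Hence
$$w(v)/\langle b,v\rangle\le3w(b)/|b|^2 .$$
On $G$ we have $|x_v|\le2r$. Along a line parallel to $v$, the difference $h_+-h_-$ is constant, so $h_\wedge$ is convex. Let $G_+$ and $G_-$ be the parts of $G$ to the right and to the left of a minimizer of $h_\wedge$. A point of $G$ between the minimizer and $\tau$ satisfies $\delta|y|<h_\wedge(\tau)$. So we may take $\chi=2h_\wedge/(\delta\langle b,v\rangle)$. The mass is at most $Cr+Cw(b)|b|^{-2}\mathcal E_{h_\wedge}(f)/\delta$.

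Add the bounds and optimize over $\delta$. ☐

### 3.3. The main theorem.

**Theorem 3.4.** *There is an absolute constant $n_0$ such that $\lambda(\mathcal R)>1$ for every polytope $\mathcal R$ of dimension $n\ge n_0$. That is, $DT(x^*)$ has an eigenvalue below $-1$.*

*Proof.* Suppose that $\lambda\le1$, so $L\preceq H$. We show that $n$ is bounded. Scale so that $\max_j|g_j|=1$. By (2.3), $\mathbb Eh^2\le2$. By Jensen's inequality, $\mathbb Eh(X_V)\le\sqrt2$ for every subspace $V$.

Call $f$ *admissible* if $f=|f_v|$ for some $v$ and $\mathbb Ef^2=1$. Then $\mathcal E_h(f)\le\mathcal E_h(f_v)\le1$. Let $P_0=P\cap(-P)$. If $0\ne b\in P_0$, then $|\langle b,x\rangle|\le h(x)$. So Lemma 3.1 gives
$$\mathbb E[f_v^2\,|\langle b,X\rangle|]\le\eta\,\theta_{b/|b|}\,\mathbb Ef_v^2 \tag{3.10}$$
for all $v$ in a subspace of codimension at most $K(\eta)$. By (2.1) we also have the decomposition
$$h(x)=\mathbb E\,h_{g(Z)}(x). \tag{3.11}$$

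*Step 1: $P_0$ is not too small.* For a unit vector $e$, the function $\bar h(t)=\mathbb Eh(X'+te)$ is convex and 1-Lipschitz, with $\bar h(0)=\theta_e$. Jensen's inequality gives $\bar h(t)\ge h(te)$. Writing $\dot{\bar h}(t)=\mathbb E[\langle g,e\rangle\mid X_e=t]$ for its derivative, we get
$$\dot{\bar h}(t)-\dot{\bar h}(-t)\ge(2w(e)-3/t)_+\qquad(t>0).$$
The vector $a=\mathbb E[g\operatorname{sgn}X_e]$ lies in $P_0$, because $\pm a=\mathbb E[(1\pm\operatorname{sgn}X_e)g]$ by (2.1). If $h(e)\ge\delta$, then
$$\langle a,e\rangle\ge\kappa(\delta):=\int_0^\infty(\delta-3/t)_+\gamma(t)\,dt>0 .$$
Consequently, *if $P$ has a point at distance at least $\delta$ from a subspace, then $P_0$ has a point at distance at least $\kappa(\delta)$ from it.*

In particular there is $b_1\in P_0$ with $|b_1|\ge\kappa(1)$. Put $e_1=b_1/|b_1|$, $x_1=x_{e_1}$ and $\theta=\theta_{e_1}$. Then $h\ge c|x_1|$. In Steps 2 and 3, $x'$ and $\bar h$ refer to $e_1$.

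*Step 2: transverse gradients occur in the slab $|x_1|\le\theta$.* For a subspace $V\subset e_1^\perp$, put $\Lambda_V(t)=\mathbb E[\langle g,X_V\rangle\mid X_1=t]$. This is the Gaussian mean, over the slice, of the Laplacian of $h$ along $V$. Thus $0\le\Lambda_V\le\sqrt2$. Taking traces over $V$ and using $h\ge c|x_1|$,
$$c\int|t|\gamma(t)\Lambda_V(t)\,dt\le\operatorname{tr}_VL\le\operatorname{tr}_VH=\mathbb E|g_V|^2. \tag{3.12}$$

Let $m_0=\mathbb E[|g'|^2;|X_1|\le\theta]$. By (3.10) and Markov's inequality, there is $V\subset e_1^\perp$ of codimension at most $C$ such that every $f_v^2$ with $v\in V$ has at least half its mass in the slab. Then $\mathbb E|g_V|^2\le2m_0$. Also $\Lambda_{e_1^\perp}(t)=\bar h(t)-t\dot{\bar h}(t)\ge\theta-2|t|$. Since the codimension of $V$ is bounded,
$$\Lambda_V(t)\ge\theta-2|t|-C\,\mathbb E[|g'|^2\mid X_1=t]^{1/2}.$$
Restricting the integral in (3.12) to $[\theta/8,\theta/4]$ gives $Cm_0\ge\theta\,(\theta^2/16-C\sqrt{\theta m_0})$. Hence $m_0\ge c\theta^3$. Together with (3.3), this yields
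$$\mathbb P(|X_1|\le\theta,\ |g'|\ge c\theta)\ge c\theta. \tag{3.13}$$

*Step 3: the case $\theta\le\theta_0$,* where $\theta_0$ is a small absolute constant. Take $e=e_1$ and $a_\pm=\mathbb E[g\mid\pm X_1>\theta]$. The function $h(e)-\dot{\bar h}$ is nonnegative. Its integral over $(0,\infty)$ is at most $\theta$, because $\bar h(t)\ge th(e)$. Hence $h_+(e)\le C\theta$, and likewise $h_-(-e)\le C\theta$. As $w(e)\ge c$, we get $\varepsilon\le C\theta$.

Let $0<\eta<1$. If $n>K(c\eta)$, then (3.10) provides an admissible $f$ with $\mathbb E[f^2|X_1|]\le\eta\theta$. By (3.11),
$$1\ge\mathcal E_h(f)=\mathbb P(Z_1>\theta)\left[\mathcal E_{h_\vee}(f)+\mathcal E_{h_\wedge}(f)\right]+\mathbb E\left[\mathcal E_{h_{g(Z)}}(f);\,|Z_1|\le\theta\right].$$
Since $\mathbb P(Z_1>\theta)\ge\frac12-\theta$, Lemma 3.2 gives
$$S+\mathcal E_{h_\wedge}(f)+\mathbb E\left[\mathcal E_{h_{g(Z)}}(f);\,|Z_1|\le\theta\right]\le C\theta .$$
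By (3.13) there is therefore $a_0\in P$ with $|a_0'|\ge c\theta$ and $\mathcal E_{h_{a_0}}(f)\le C$.

Put $b=a_0'$. Then $|y|\le h+h_{a_0}+|x_1|\le Ch+h_{a_0}$, so $Y\le C$. By (3.3), $w(b)\le C\theta|b|\le C|b|^2$. Lemma 3.3 now gives
$$1\le C\theta+C\eta^{1/3}+C\theta^{1/2}.$$
This is false for suitable absolute constants $\theta_0$ and $\eta$, which we now fix. So $n$ is bounded in this case.

*Step 4: the case $\theta>\theta_0$.* By (3.13) and Step 1, there is $b_2\in P_0$ at distance at least $c$ from $\mathbb Re_1$. Fix a small $\delta>0$. As long as some point of $P$ is farther than $\delta$ from the span of the vectors chosen so far, add a vector $b_i\in P_0$ at distance at least $\kappa(\delta)$ from that span. By Sudakov's inequality, the process stops after a number of steps bounded in terms of $\delta$. Let $F$ be the final span.

The triangular structure of the $b_i$ gives $|x_F|\le C(\delta)\sum_i|\langle b_i,x\rangle|$, with $C(\delta)$ depending only on $\delta$. Apply (3.10) to each $b_i$. If $n$ exceeds a bound depending only on $\delta$, we obtain an admissible $f$ with $\mathbb E[f^2|X_F|]\le\delta$.

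Let $V=F^\perp$, so that $|g_V|\le\delta$. Use $\Lambda_V\le\sqrt2$ for $|t|\le\delta$ and (3.12) for $|t|>\delta$. This gives
$$\mathbb E\langle g,X_V\rangle=\int\gamma\Lambda_V\le C\delta .$$
For each $Z$, take $e=Z_F/|Z_F|$ and $a_\pm=g(\pm Z)$. Then
$$\mathbb Eh_+(Z_F)\le\mathbb Eh(Z)-\mathbb E\langle g(Z),Z_F\rangle=\mathbb E\langle g(Z),Z_V\rangle\le C\delta,$$
and the same bound holds for $\mathbb Eh_-(-Z_F)$. Since $w(Z_F)\ge c|Z_1|$, splitting at $|Z_1|=\sqrt\delta$ shows that $\mathbb E\min(\varepsilon,1)\le C\sqrt\delta$.

By (3.11), the mean over $Z$ of $\mathcal E_{h_\vee}(f)+\mathcal E_{h_\wedge}(f)$ is $2\mathcal E_h(f)\le2$. Averaging Lemma 3.2, we find a value of $Z$ for which
$$\min(\varepsilon,1)+S+\mathcal E_{h_\wedge}(f)\le C\sqrt\delta .$$
For this $Z$, choose $b=\alpha_1b_1+\alpha_2b_2\perp e$ with $|\alpha_1|+|\alpha_2|=1$. Then $b\in P_0$, so $Y\le1$. Also $|b|\ge c$ and $w(b)\le|b|$. Lemma 3.3 gives $1\le C\delta^{1/4}$, which is false for a suitable absolute constant $\delta$. So $n$ is bounded in this case too. ☐

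**Corollary 3.5.** *For a polytope of dimension $n\ge n_0$, the set of $x\in\mathcal R$ for which the sequence $T^k(x)$ converges has Lebesgue measure zero.*

*Proof.* By Hoffman's bound [5], every $x\in\mathcal R$ is within a fixed multiple of $d_j(x)$ of a point of $\mathcal F_j$. Shrink $\mathcal F_j$ toward that point by a factor proportional to $d_j(x)$. The shrunken copy subtends a solid angle at $x$ that is bounded below. Thus $\inf_xp_j(x)>0$, and $T(\mathcal R)$ lies in a compact subset of $\mathcal R$. By Proposition 2.1, a convergent orbit must converge to $x^*$.

The map $T$ is a local diffeomorphism at $x^*$, with an eigenvalue of modulus greater than 1. By the center-stable manifold theorem [14, Theorem III.7], the points whose forward orbits stay near $x^*$ lie in a $C^1$ disc of dimension less than $n$. Finally, $\det DT$ is analytic and not identically zero, so preimages of null sets under $T$ are null. ☐

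### 3.4. Sharpness.

**Theorem 3.6.** *For every $n\ge2$ and $\delta>0$, there is a simplex in $\mathbb R^n$ with $\lambda<1+\delta$. Hence, for $n\ge n_0$, the infimum of $\lambda$ over all polytopes is 1 and is not attained.*

*Proof.* Let $e_0,\dots,e_{n-1}$ be an orthonormal basis, and fix $R>1$. For small $\varepsilon>0$ and $\beta\in[0,\sqrt\varepsilon\,]^{n-1}$, put
$$g_j=\varepsilon R^je_j\quad(1\le j<n),\qquad g_\pm=\pm e_0-\sum_j\beta_jg_j .$$
Write $Y_j=R^jX_j$ and $B=\sum_j\beta_jY_j$. The form $\langle g_j,X\rangle$ is the largest exactly when $Y_j=\max_kY_k$ and $|X_0|\le\varepsilon(Y_j+B)$. So, as $\varepsilon\to0$ and uniformly in $\beta$,
$$p_j=(2\gamma(0)+o(1))\,\varepsilon\,\mathbb E[Y_j;\,Y_j=\max_kY_k\ge0],\qquad p_+=p_-\to\tfrac12 .$$
By Brouwer's theorem there is a $\beta$ with $\beta_j=p_j/(p_++p_-)>0$ for all $j$. For this $\beta$, (2.1) holds, so the $n+1$ vectors define a simplex with $x^*=0$. Considering the event that the other $X_k$, $k\ge1$, are all negative gives $p_j\ge c2^{-n}\varepsilon R^j$.

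Integrating over the walls, for $j<k$ and small $\varepsilon$,
$$c_{j\pm}=\mathbb E\left[\gamma(\varepsilon(Y_j+B))\,\varepsilon Y_j;\ Y_j=\max_iY_i\ge-B\right]=(\tfrac12+o(1))p_j,$$
$$c_{+-}=o(1),\qquad c_{jk}\le C\varepsilon R^{-k}\,\mathbb EY_j^2\le C2^n\min(p_j,p_k)/R .$$
Now use $(f_j-f_\pm)^2\le(1+1/R)f_j^2+(1+R)f_\pm^2$ and $p_j\to0$. For every facet function,
$$\mathcal E_h(f)\le\left(1+Cn2^n/R+o(1)\right)\mathbb Ef^2 .$$
Take $R$ large and then $\varepsilon$ small. ☐

The damped map $x+\alpha(T(x)-x)$, with $0<\alpha\le1$, has all its eigenvalues at $x^*$ inside the unit circle exactly when $\alpha<2/(1+\lambda)$. So each $\alpha<1$ is stable for some simplex in every dimension, while $\alpha=1$ is unstable for all polytopes with $n\ge n_0$.

## 4. A CONVERGENT RULE FOR LINEAR MATRIX INEQUALITIES

We now allow arbitrary LMI constraints. Let $\mathcal A(x)$ be the block-diagonal matrix with blocks $A^{(j)}(x)$, and let $N$ be its order. Let $\phi$ be $-\log\det\mathcal A$ minus its minimum value.

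We change the rule in two ways. Old hits are kept, and each hit adds weight to the supporting hyperplane at the hit point.

**The cumulative algorithm:**

*Initialization:* Let $x^1$ be the analytic center.

*Repeat* for $k=1,2,\dots$

- *Hitting step:* Draw an independent uniform direction $u^k$. Find a constraint $j$ and a unit null vector $z$ of $A^{(j)}(x^k+\rho(x^k,u^k)u^k)$, by any measurable choice. Put $\ell_k(x)=z^TA^{(j)}(x)z$.
- *Centering step:* Let $x^{k+1}$ maximize $G_k=\sum_{i\le k}\log\ell_i-\sqrt{k+1}\,\phi$ over $\mathcal R$.

Each iterate is a weighted analytic center of (1.1) together with the valid linear constraints $\ell_i>0$. For a polytope no constraints are added: $\omega_j$ is simply $\sqrt{k+1}$ plus the total number of hits on constraint $j$. The rule is an instance of following the regularized leader with a barrier regularizer, and (4.1) below is an estimate of the type used by Abernethy, Hazan and Rakhlin [1].

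**Theorem 4.1.** *For every nonempty bounded LMI region, $x^k\to x^*$ almost surely. Moreover, for $k\ge2$,*
$$\frac1k\sum_{i\le k}\mathbb E\left[U(x^*)-U(x^i)\right]\le\frac{4N\log k}{\sqrt k}.$$

*Proof.* Put $G_0=-\phi$. For $x\in\mathcal R$, let $\beta$ be the largest eigenvalue of $B=\mathcal A(x^k)^{-1/2}\mathcal A(x)\mathcal A(x^k)^{-1/2}$. Then $\ell_k(x)\le\beta\ell_k(x^k)$. Since $x^k$ maximizes $G_{k-1}$ and each $\log\ell_i$ is concave,
$$G_{k-1}(x)\le G_{k-1}(x^k)-\sqrt k\operatorname{tr}(B-I-\log B).$$
Also $G_k\le G_{k-1}+\log\ell_k$, and $\log\beta-\sqrt k\,(\beta-1-\log\beta)\le1/(2\sqrt k)$. By induction,
$$\max G_k\le\sum_{i\le k}\log\ell_i(x^i)+\sqrt k. \tag{4.1}$$
The affine function $\ell_i$ is positive on $\mathcal R$ and vanishes at the $i$th hit point. Therefore
$$\rho(x,u^i)/\rho(x^i,u^i)\le\ell_i(x)/\ell_i(x^i). \tag{4.2}$$
Stationarity of $G_k$ at $x^{k+1}$, in the direction of $x^*$, gives $\operatorname{tr}(\mathcal A(x^{k+1})^{-1}\mathcal A(x^*))\le N+k$. Thus the distance from $x^k$ to $\partial\mathcal R$ is at least a constant, depending on the system, divided by $k$. So
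$$\xi_i=\log\frac{\rho(x^*,u^i)}{\rho(x^i,u^i)}=O(\log(i+1)),$$
and the conditional mean of $\xi_i$ given the past is $U(x^*)-U(x^i)$.

At $x=(1-\frac1k)x^*+\frac1kx^1$ we have $\phi(x)\le N\log k$ and $\ell_i(x)\ge(1-\frac1k)\ell_i(x^*)$. Evaluating $G_k$ there, (4.1) and (4.2) give
$$\sum_{i\le k}\xi_i\le\sqrt k+N\sqrt{k+1}\log k+2 .$$
Taking expectations proves the stated bound, since $N\ge2$.

Next evaluate $G_k$ at $x^*$, and apply the strong law for martingales to the $\xi_i$. Almost surely,
$$\left[G_k(x^{k+1})-G_k(x^*)\right]+\sum_{i\le k}\left[U(x^*)-U(x^i)\right]=o(k). \tag{4.3}$$
Both terms are nonnegative. The second shows that $x^i\to x^*$ along a set of indices of density 1. By stationarity, the first is at least $\sum_{i\le k}(r_i-1-\log r_i)$, where $r_i=\ell_i(x^*)/\ell_i(x^{k+1})$.

Normalize $\ell_i(x^*)=1$, so that the gradients of the $\ell_i$ are bounded. Suppose that $x^{k+1}\to x^*+v$ along a subsequence, with $v\ne0$. By the strong law, a positive fraction of the indices $i\le k$ have $x^i$ close to $x^*$ and $u^i$ close to $v/|v|$. For these indices,
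$$\langle\nabla\ell_i,u^i\rangle=-\ell_i(x^i)/\rho(x^i,u^i)\le-1/(2\operatorname{diam}\mathcal R).$$
Hence $\ell_i(x^{k+1})\le1-|v|/(3\operatorname{diam}\mathcal R)$ for large $k$ in the subsequence. The first term of (4.3) then grows linearly along the subsequence, a contradiction. ☐

## 5. CONCLUSION

For linear constraints and exact probabilities, the hit-frequency feedback has a single fixed point, which depends only on the feasible region and not on its description. In high dimension the feedback overshoots this point for every polytope, although the margin can be arbitrarily small. Accumulating the hits restores convergence for all bounded LMI regions, with a bound on the averaged error that involves no condition number. We do not claim that $x^*$ minimizes the time needed to detect all necessary constraints.

Theorem 3.4 cannot be extended to arbitrary block sizes, since $T$ is constant when $q=1$. Its proof gives a very large $n_0$, which we have not computed, and Example 2.1 shows that $n_0\ge4$. We conjecture that $n_0=4$ suffices. The regular 4-simplex is unstable by less than $3\times10^{-5}$, so a proof would have to be nearly sharp on it.
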